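# On the exact worst-case rate and the unbounded slow-down of greedy randomized coordinate descent methods for linear least-squares problems

Claude

*Autonomous unpublished manuscript*

**Summary**

The greedy randomized coordinate descent (GRCD) method of Bai and Wu is regarded as faster than randomized coordinate descent (RCD) because it has a smaller error bound. We compare the methods themselves, for full-rank matrices with $n$ unit columns and smallest squared singular value $\lambda$. For every positive threshold parameter and every relaxation parameter $\omega\in(0,2)$, we prove that the worst-case asymptotic rate of GRCD is exactly $\omega(2-\omega)\lambda/n$, up to a factor that tends to one for suitable large $n$ and small $\lambda$. The rate of RCD is about $2\omega\lambda/n$ whenever $\lambda$ is small. Hence GRCD can be nearly $2/(2-\omega)$ times slower than RCD, from an open set of initial guesses, and this ratio is sharp. We then consider the original method with Gaussian random solutions. For a fixed small tolerance, large $n$ and sufficiently small $\lambda$, we give explicit matrices on which, with high probability, RCD stops after $O(n)$ steps while GRCD needs more than $1/(72\lambda)$.

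**KEYWORDS**

convergence factor, coordinate descent method, Gauss–Southwell rule, greedy randomized iteration, linear least-squares problem

## 1 | INTRODUCTION

Consider the linear least-squares problem
$$\min_{x\in\mathbb R^n}\|b-Ax\|_2,$$
where $A\in\mathbb R^{m\times n}$ has full column rank, and denote its solution by $x_\star$. A coordinate descent method changes one unknown per step, and it is determined by its criterion for selecting the working column. Following the analysis of the randomized Kaczmarz method by Strohmer and Vershynin [1], Leventhal and Lewis [2] sampled the columns in proportion to their squared norms. This is the *randomized coordinate descent* (**RCD**) method. Its expected squared error in the energy norm is reduced at each step by at least the factor $1-\lambda/\|A\|_F^2$, where $\lambda=\lambda_{\min}(A^TA)$.

Bai and Wu [3], adapting their greedy randomized Kaczmarz method [4], restricted the sampling to columns whose residuals exceed a threshold. For the resulting *greedy randomized coordinate descent* (**GRCD**) method they obtained the factor $1-\beta\lambda/\|A\|_F^2$, with $\beta$ slightly above one. From this bound and from experiments with random solutions they concluded that GRCD converges faster than RCD. They also pointed out, in their Remark 2, that both bounds may be far from the exact convergence factors.

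Later work introduced a parameter into the threshold [5, 6], and Su et al. [7] showed that the bound for the Kaczmarz version holds on every run. For the Gauss–Southwell rule, which takes the largest residual, Griebel and Oswald [8] proved the same estimate as for random selection. Nutini et al. [9, 10] gave sharper estimates in other norms.

All of these results are upper bounds, and the ordering of two upper bounds does not order two methods. In fact, the work of Nesterov [11] and Lu and Xiao [12] shows that on ill-conditioned problems RCD is twice as fast as the bound of Leventhal and Lewis indicates. So the real question is whether the greedy methods also beat their bound by this much. The closest lower bound known to us is due to Stich et al. [13]. They constructed a function on which the one-step gains of the Gauss–Southwell rule and of uniform sampling stay within a constant factor, which does not decide which method is faster. Sun and Ye [14] separated RCD from the cyclic method, but not from greedy ones.

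In this paper we show that greedy selection can be slower, both in its convergence factor and in the experimental setting of Bai and Wu. For matrices with unit columns we prove the following.

1. The classical greedy bound is attained in the long run, up to a factor arbitrarily close to one, on suitable large and ill-conditioned matrices. This holds for every positive threshold parameter and every relaxation parameter $\omega\in(0,2)$, from an open cone of initial errors (Theorem 2). Consequently, the infimum of the speed-up of GRCD over RCD is exactly $1-\omega/2$ (Corollary 1). It equals $1/2$ for the original method and tends to zero as $\omega\to2$.
2. For Gaussian random solutions and a fixed tolerance, even the original method can be slower by an arbitrarily large factor. On every matrix, RCD is insensitive to a small fraction of small singular values (Theorem 3). On an explicit family of large matrices, such singular values delay GRCD for order $1/\lambda$ steps when $\lambda$ is small enough (Theorem 4).

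To prove the first result we prescribe a trajectory and then build a matrix that produces it. This general strategy is familiar from the sublinear lower bounds for matching pursuit by Livshitz and Temlyakov [15] and Klusowski and Siegel [16]. Here a fixed finite set of columns must sustain the slow behavior forever, and the trajectory must survive both the random choice and small perturbations.

Section 2 fixes the notation and records the known bounds. Section 3 determines the worst-case convergence factor, and Section 4 treats random solutions. Section 5 contains concluding remarks.

## 2 | PRELIMINARIES AND NOTATION

We write $z^{(j)}$ for the $j$th entry of a vector $z$, $e_j$ for the $j$th coordinate vector, and $A_{(j)}$ for the $j$th column of $A$. Unless stated otherwise, $n\ge2$ and all columns have unit Euclidean norm. Then $\|A\|_F^2=n$, and RCD samples uniformly. Put
$$H=A^TA,\qquad z_k=x_\star-x_k,\qquad s_k=A^T(b-Ax_k)=Hz_k,\qquad \|z\|_H=\|Az\|_2 .$$
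The eigenvalues of $H$ are $\lambda=\lambda_1\le\dots\le\lambda_n$.

For $\omega\in(0,2)$, a step on column $j_k$ is
$$x_{k+1}=x_k+\omega s_k^{(j_k)}e_{j_k},\tag{1}$$
and direct expansion gives
$$\|z_{k+1}\|_H^2=\|z_k\|_H^2-\omega(2-\omega)\big|s_k^{(j_k)}\big|^2.\tag{2}$$
For $\theta\in(0,1]$, define the index set
$$\mathscr V_k=\Big\{j\ \Big|\ \big|s_k^{(j)}\big|^2\ge\theta\|s_k\|_\infty^2+(1-\theta)\frac{\|s_k\|_2^2}{n}\Big\}.$$
It contains every index at which $|s_k^{(j)}|$ is largest, so it is never empty.

**Method 1** (The GRCD method with parameters $\theta$ and $\omega$). For $k=0,1,2,\dots$, as long as $s_k\neq0$, draw $j_k$ from $\mathscr V_k$ with probability proportional to $|s_k^{(j_k)}|^2$, and apply Equation (1).

The original method [3] has $\theta=1/2$ and $\omega=1$. The choice $\theta=1$ gives the Gauss–Southwell rule. The RCD method applies Equation (1) with independent, uniformly distributed indices.

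The *exact convergence factor* of a method on $A$ is
$$\rho=\sup_{z_0}\ \limsup_{k\to\infty}\big(\mathbb E\|z_k\|_H^2\big)^{1/k},$$
and we call $1-\rho$ its *rate*.

The next theorem is essentially known. For part (i), see [3, 7, 8]. The lower bound in part (ii) comes from the mean iterate, as in Gower and Richtárik [17]. For $\omega=1$, the upper bound and its Lyapunov function are due to Nesterov [11] and Lu and Xiao [12, Theorem 1]. We include the short proof because we will reuse it.

**Theorem 1.** *Let $A$ have full column rank and unit columns, and put $c=\omega/(2-\omega)$.*

*(i) Every step with $j_k\in\mathscr V_k$ satisfies $\|z_{k+1}\|_H^2\le\big(1-\omega(2-\omega)\lambda/n\big)\|z_k\|_H^2$.*

*(ii) The exact convergence factor of RCD satisfies*
$$1-\frac{2\omega\lambda}{n}\le\rho_{\rm RCD}\le1-\frac{2\omega\lambda}{(1+c\lambda)\,n}.$$

*Proof.* If $j_k\in\mathscr V_k$, then $|s_k^{(j_k)}|^2\ge\|s_k\|_2^2/n\ge\lambda\|z_k\|_H^2/n$. Together with Equation (2), this proves (i).

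For RCD we have $\mathbb Ez_k=(I-\omega H/n)^kz_0$. Taking for $z_0$ an eigenvector associated with $\lambda$ and using Jensen's inequality, we get $\rho_{\rm RCD}\ge(1-\omega\lambda/n)^2\ge1-2\omega\lambda/n$.

Now let $W_k=\|z_k\|_2^2+c\|z_k\|_H^2$. By Equations (1) and (2), $W_{k+1}=W_k-2\omega s_k^{(j_k)}z_k^{(j_k)}$. Averaging over $j_k$ gives
$$\mathbb EW_{k+1}=\mathbb EW_k-\frac{2\omega}{n}\,\mathbb E\|z_k\|_H^2.\tag{3}$$
Since $W_k\le(\lambda^{-1}+c)\|z_k\|_H^2$, the upper bound follows. □

## 3 | THE EXACT WORST-CASE FACTOR OF THE GRCD METHOD

The bound in Theorem 1(i) can be nearly attained only if almost all entries of $s_k$ are nearly as large as the largest one. This must remain true at every step, although each step reduces the entry that it selects.

We arrange this with two kinds of columns. The *main* columns are swept in a fixed order, and most of them wait just below the threshold. A much smaller set of *auxiliary* columns is moved forward and later moved back. The auxiliary steps are as large as the main steps, so the greedy criterion accepts them, but they cancel.

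We first construct such a cycle for a singular system.

**Lemma 1.** *Let $\omega\in(0,2)$, $\theta\in(0,1]$ and $\varepsilon>0$. For arbitrarily large $n$, there exist*

- *unit vectors $a_1,\dots,a_n$ spanning $\mathbb R^{n-1}$, and a unit vector $v\in\mathbb R^n$ with $\sum_jv^{(j)}a_j=0$;*
- *a vector $g\in\mathbb R^n$;*
- *indices $j_k$, among which every index occurs, and points $y_k\in\mathbb R^{n-1}$, both periodic in $k$ with a period $P$,*

*such that the vectors $u_k$ with entries $u_k^{(j)}=g^{(j)}-a_j^Ty_k$ satisfy, for all $k$,*

*(i) $y_{k+1}=y_k+\omega u_k^{(j_k)}a_{j_k}$;*

*(ii) $|u_k^{(j)}|^2<\theta|u_k^{(j_k)}|^2+(1-\theta)\|u_k\|_2^2/n$ for every $j\ne j_k$;*

*(iii) $n|u_k^{(j_k)}|^2<(1+\varepsilon)(g^Tv)^2$.*

*Proof.* We divide the construction into six steps.

**Step 1: Parameters.** Put
$$\tau=\frac1\omega,\qquad f=\tau-\frac12>0,\qquad h=\min\Big\{f,\frac14\Big\},\qquad\gamma=\min\Big\{h,\frac h{8f}\Big\}.$$
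Choose positive integers $p,q$ such that $B=f(1+q/p)$ satisfies
$$\tau-\frac\gamma2<B<\tau,\qquad\tau^2<(1+\varepsilon)B^2.\tag{4}$$
In particular, $1/(4f)<q/p<1/(2f)$.

Next take a small $\delta<1/4$ whose reciprocal is an integer, and a large integer $L$. Finally take a large multiple $N$ of $1/\delta$, and put $D=\delta N$ and $R=N^{1/4}$. The constants in $O(\delta)$ and $O(1/L)$ below depend only on $\omega$. The symbol $o(1)$ refers to $N\to\infty$ with everything else fixed, uniformly in the column and the step.

Let $\psi_0$ be the continuous, 1-periodic, piecewise linear function with nodes
$$\psi_0(-2\delta)=-f-h,\quad\psi_0(-\delta)=-f,\quad\psi_0(0)=f,\quad\psi_0(\delta)=f+h .$$
Fix a real trigonometric polynomial $\psi$ that agrees with $\psi_0$ at $0$ and $-\delta$ and satisfies $|\psi-\psi_0|\le\delta$. Define
$$\chi(d)=B-\frac q{2p}\big(\psi(d)-\psi(d-\delta)\big).$$
The four slopes of $\psi_0$ are $h/\delta$, $2f/\delta$, $h/\delta$ and $-2(f+h)/(1-3\delta)$. Moreover, $qh/(2p)>\gamma$. It follows that
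$$\begin{aligned}&\chi(0)=f,\qquad\chi(\pm\delta)\le\tau-\gamma+O(\delta),\\&f-O(\delta)\le\chi(d)\le B+O(\delta)\quad\text{for all }d,\\&\chi(d)=B+O(\delta)\quad\text{for }d\in[2\delta,1-2\delta].\end{aligned}\tag{5}$$

**Step 2: The order of the steps.** There are $n_1=2pNL$ main columns $[t,l]$, with $t\in\mathbb Z_{NL}$ and $1\le l\le2p$. There are $qN$ auxiliary columns $(i,r)$, with $i\in\mathbb Z_N$ and $1\le r\le q$. Thus $n=n_1+qN$ and $n_1/n=1-O(1/L)$.

One period consists of the rounds $t\in\mathbb Z_{NL}$. Round $t$ uses the following columns, in this order and with the indicated signs $\sigma_k$:

1. $(t,1),\dots,(t,q)$, with sign $+1$;
2. $[t,1],\dots,[t,p]$, with sign $+1$;
3. $(t-D,q),\dots,(t-D,1)$, with sign $-1$;
4. $[t,p+1],\dots,[t,2p]$, with sign $+1$.

We will define vectors $\tilde a_j$ of norm $1+o(1)$, periodic points $y_k$ and numbers $\tilde g_j$. With $\tilde u_k^{(j)}=\tilde g_j-\tilde a_j^Ty_k$, they will satisfy
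$$y_{k+1}=y_k+\sigma_k\tilde a_{j_k},\qquad\tilde u_k^{(j_k)}=\sigma_k\tau\|\tilde a_{j_k}\|_2^2.\tag{6}$$

**Step 3: The columns.** Each $\tilde a_j$ and each $y_k$ consists of three mutually orthogonal blocks.

The first two blocks come from directed graphs. We represent the vertices by mutually orthogonal vectors of squared length $1/2$, and an edge by its head minus its tail. Edges are then unit vectors. Minus the inner product of an edge with a vertex equals $1/2$ at the tail, $-1/2$ at the head, and $0$ at all other vertices. A *marker* at a vertex contributes the vector of that vertex to $y_k$.

*Block I.* The main columns, in their order of use, are the consecutive edges of a directed cycle. A marker stands at the tail of the next main column to be used. These vectors are multiplied by $\sqrt{1-\gamma}$.

For each $r$, column $(i,r)$ is the edge $i\to i+1$ of a separate cycle on $\mathbb Z_N$. This cycle carries two markers. One stands at the tail of its next column to be used with sign $+1$. The other has coefficient $-1$ and stands at the tail of its next column to be used with sign $-1$. The vectors of this cycle are multiplied by $\sqrt{\mu_r}$, where $\mu_r$ is fixed in Step 4. Every step advances exactly one marker of Block I by one edge.

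*Block II.* Take vertices $\langle i,r\rangle$ for $i\in\mathbb Z_N$ and $0\le r\le q$. Column $(i,r)$ is the edge $\langle i,r-1\rangle\to\langle i,r\rangle$. The columns $[t,1],\dots,[t,p]$ form a path from $\langle t,q\rangle$ to $\langle t-D,q\rangle$. The columns $[t,p+1],\dots,[t,2p]$ form a path from $\langle t-D,0\rangle$ to $\langle t+1,0\rangle$. All interior vertices of these paths are new.

A single marker starts round $t$ at $\langle t,0\rangle$. It traverses the edge $j_k$ forward if $\sigma_k=1$ and backward if $\sigma_k=-1$. All vectors of this block are multiplied by $\sqrt\gamma$.

*Block III.* Write $\psi(d)=\operatorname{Re}\sum_{l=0}^Mc_le^{2\pi\mathrm ild}$. In $\mathbb C^{M+1}$, regarded as a real Euclidean space, put
$$\Phi(\xi)=\big(e^{2\pi\mathrm il\xi}\big)_l,\qquad\Psi(\xi)=\big(-c_le^{2\pi\mathrm il\xi}\big)_l .$$
Then $-\Psi(\xi')^T\Phi(\xi)=\psi(\xi'-\xi)$. The third block of column $(i,r)$ is $\Psi(i/N)/R$. The third block of column $[t,l]$ is
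$$\frac R{2p}\Big(\Phi\big(\tfrac{t+1}N\big)-\Phi\big(\tfrac tN\big)\Big)-\frac q{2pR}\Big(\Psi\big(\tfrac tN\big)-\Psi\big(\tfrac tN-\delta\big)\Big).$$
At the start of round $t$, the third block of $y_k$ is $R\Phi(t/N)$. The signed columns of the round add up to $R\Phi((t+1)/N)-R\Phi(t/N)$, as required.

The first relation in Equation (6) now holds in all three blocks, and $y_k$ is periodic.

The third block of every column has norm $O(1/R)$. Throughout round $t$, the third block of $y_k$ equals $R\Phi(t/N)+O(1/R)$. Since $R^2/N\to0$, the contribution of Block III to $-\tilde a_j^Ty_k$ during round $t$ is
$$\begin{cases}\psi\big((i-t)/N\big)+o(1),&j=(i,r),\\[2pt]\chi\big((t'-t)/N\big)-B+o(1),&j=[t',l].\end{cases}\tag{7}$$

**Step 4: The offsets.** A main column is used once per period, so we can define $\tilde g_j$ by the second relation in Equation (6). At that step, Blocks I and II together contribute $1/2$ to $-\tilde a_j^Ty_k$, and Block III contributes $f-B+o(1)$. Hence $\tilde g_j=B+o(1)$.

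For an auxiliary column $(i,r)$, let $F_r^\pm$ be the contribution of Block III when the column is used with sign $\pm1$. A shift by one round acts on Block III as an isometry. Therefore $F_r^\pm$ and the squared norm $\nu$ of the third block of the column depend neither on $i$ nor on the round. Moreover, $F_r^\pm=\pm f+o(1)$ and $\nu=o(1)$.

The second relation in Equation (6) thus reduces to the two equations
$$\tilde g_j\pm\frac{\mu_r+\gamma}2+F_r^\pm=\pm\tau(\mu_r+\gamma+\nu).$$
They have the solution
$$\mu_r+\gamma=\frac{F_r^+-F_r^--2\tau\nu}{2f}=1+o(1),\qquad\tilde g_j=-\frac{F_r^++F_r^-}2=o(1).$$
With these choices, Equation (6) holds exactly, and $\|\tilde a_j\|_2=1+o(1)$ for every $j$.

**Step 5: The columns that are not selected.** Consider a step $k$ of round $t$ and a column $j\ne j_k$. By Equation (7),
$$\tilde u_k^{(j)}=Z+(1-\gamma)X+\gamma Y+o(1).$$
Here $X,Y\in\{0,\pm\frac12\}$ come from Blocks I and II. The term $Z$ equals $\psi((i-t)/N)$ for $j=(i,r)$, and $\chi((t'-t)/N)$ for $j=[t',l]$. We distinguish four cases and omit the terms $o(1)$.

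*(a) $X\neq0$.* The edge $j$ touches a marker of Block I, so $Z=\pm f$. If $X$ and $Z$ have opposite signs, then
$$|\tilde u_k^{(j)}|\le\big|f-\tfrac12\big|+\gamma\le\tau-\gamma/2 .$$
If they have the same sign, then $j$ is the next column of that marker. For $Y$ to have this sign too, the marker of Block II would have to stand at the vertex from which $j$ is to be traversed. Before the steps of round $t$ it stands at distinct vertices, none of the form $\langle t+1,r\rangle$ or $\langle t-D+1,r\rangle$. So this would force $j=j_k$. Hence again $|\tilde u_k^{(j)}|\le\tau-\gamma/2$.

*(b) $X=0$ and $j$ is auxiliary.* Then
$$|\tilde u_k^{(j)}|\le f+h+\gamma/2+\delta\le\tau-\gamma/2+\delta .$$

*(c) $X=0$, $Y\ne0$ and $j=[t',l]$.* The marker of Block II is not interior to a path, since otherwise $j$ would be the next or the previous main column and $X\ne0$. It therefore stands at a vertex $\langle i,r\rangle$ with $i\equiv t$ or $i\equiv t-D$. The main edges at such a vertex satisfy
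$$t'-t\in\{0,-1,D,-D,-D-1\}\pmod N .$$
By Equation (5), $|\tilde u_k^{(j)}|\le\tau-\gamma/2+O(\delta)$.

*(d) $X=Y=0$ and $j$ is a main column.* Then $\tilde u_k^{(j)}=Z$, and Equation (5) applies directly.

All but a fraction $o(1)$ of the main columns fall under case (d). Using Equations (4) and (5), we conclude that
$$\begin{aligned}|\tilde u_k^{(j_k)}|&=\tau+o(1),\\ \max_{j\ne j_k}|\tilde u_k^{(j)}|&\le B+O(\delta)+o(1),\\ \|\tilde u_k\|_2^2/n&\ge B^2-O(\delta)-O(1/L)-o(1).\end{aligned}\tag{8}$$

**Step 6: Rank and normalization.** Over one period the auxiliary steps cancel and $y_k$ returns to its starting point. Hence the main columns sum to zero.

This is the only linear relation among the columns. Indeed, by Block I, the coefficients of any relation are constant on each cycle. After subtracting a multiple of the known relation, we are left with $\sum_r\alpha_r\sum_i\tilde a_{(i,r)}=0$. Block II then gives $\alpha_1=\dots=\alpha_q=0$.

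Put $a_j=\tilde a_j/\|\tilde a_j\|_2$ and $g^{(j)}=\tilde g_j/\|\tilde a_j\|_2$. Project the points $y_k$ onto the span of the columns, which we identify with $\mathbb R^{n-1}$. The entries of $v$ are proportional to $\|\tilde a_j\|_2$ on the main columns and vanish elsewhere, so
$$(g^Tv)^2=n_1\big(B^2+o(1)\big).$$
Statement (i) follows from Equation (6). The estimates in Equation (8) also hold for $u_k$. Since $\theta(\tau^2-B^2)>0$ and $\tau^2<(1+\varepsilon)B^2$, statements (ii) and (iii) hold once $\delta$ is small, $L$ is large, and then $N$ is large. □

Adding one small row turns this cycle into a stable trajectory of a nonsingular problem.

**Theorem 2.** *Let $\omega\in(0,2)$, $\theta\in(0,1]$ and $\varepsilon>0$. For arbitrarily large $n$, there is $\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0)$, there are a matrix $A\in\mathbb R^{n\times n}$ with unit columns and $\lambda_{\min}(A^TA)=\lambda$, and a nonempty open cone $\mathscr C\subset\mathbb R^n$, such that for every $z_0\in\mathscr C$:*

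*(i) each set $\mathscr V_k$ has exactly one element;*

*(ii) the iterates of the GRCD method satisfy*
$$\lim_{k\to\infty}\|z_k\|_H^{2/k}>1-(1+\varepsilon)\frac{\omega(2-\omega)\lambda}{n}.$$

*Such a cone also exists for every matrix with unit columns that is sufficiently close to $A$.*

*Proof.* Take the data of Lemma 1. For $\eta>0$, let $A=A_\eta$ have the columns
$$A_{(j)}=\frac1{\nu_j}\begin{pmatrix}a_j\\\eta g^{(j)}\end{pmatrix},\qquad\nu_j=\sqrt{1+\eta^2|g^{(j)}|^2}.$$
Up to a diagonal congruence of the form $I+O(\eta^2)$, the matrix $H$ equals $(a_i^Ta_j)_{i,j}+\eta^2gg^T$. The first summand has the simple eigenvalue zero, with eigenvector $v$. First-order perturbation theory gives
$$\lambda=\eta^2(g^Tv)^2\big(1+o(1)\big)\qquad(\eta\to0).\tag{9}$$
By Lemma 1(iii), $g^Tv\ne0$. Thus $A$ is nonsingular for small $\eta$, and by continuity $\lambda$ takes all sufficiently small positive values.

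Introduce coordinates $(y,\zeta)$ for the error by $Az=(-y,\zeta/\eta)$. The $j$th entry of $s=Hz$ is then $(\zeta g^{(j)}-a_j^Ty)/\nu_j$. A step on column $j$ is the linear map
$$y\mapsto y+\omega\frac{\zeta g^{(j)}-a_j^Ty}{\nu_j^2}\,a_j,\qquad\zeta\mapsto\zeta-\omega\eta^2\frac{\zeta g^{(j)}-a_j^Ty}{\nu_j^2}\,g^{(j)} .$$
These formulas extend continuously to $\eta=0$. Let $T(\eta)$ be the composition of the steps $j_0,\dots,j_{P-1}$.

The map $T(0)$ preserves $\zeta$, and by Lemma 1(i) it fixes $(y_0,1)$. On the subspace $\zeta=0$ it is a product of the matrices $I-\omega a_ja_j^T$. Each of these shortens every vector that is not orthogonal to $a_j$, and fixes the others. Since every index occurs and the $a_j$ span $\mathbb R^{n-1}$, the product has norm less than one. Hence $1$ is a simple and strictly dominant eigenvalue of $T(0)$.

For small $\eta$, it follows that $T(\eta)$ has a simple, positive, strictly dominant eigenvalue $\mu$, with an eigenvector $w(\eta)\to(y_0,1)$. Along the $P$ prescribed steps from $w(\eta)$, the vectors $s_k$ tend to $u_k$ as $\eta\to0$. By the strict inequalities in Lemma 1(ii), no $j\ne j_k$ belongs to $\mathscr V_k$ when $\eta$ is small. Therefore $\mathscr V_k=\{j_k\}$.

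Fix such an $\eta$. On the invariant complement $\mathscr W$ of $w=w(\eta)$, choose a norm in which $T(\eta)$ has norm less than $\mu$. For $\kappa>0$, the open cone
$$\{t(w+w')\mid t\ne0,\ w'\in\mathscr W,\ \|w'\|<\kappa\}$$
is invariant under $T(\eta)$. For small $\kappa$, the same strict and homogeneous inequalities hold along the $P$ prescribed steps from every point of this cone. Let $\mathscr C$ be this cone, expressed in terms of $z$. Then (i) holds for all $k$, and the limit in (ii) equals $\mu^{2/P}$.

It remains to estimate $\mu$. Put $S=\max_k|u_k^{(j_k)}|^2$. During the first period from $w(\eta)$ we have $\|z_k\|_H^2=\eta^{-2}(1+o(1))$. By Equation (2), each step multiplies this quantity by at least $1-\omega(2-\omega)\eta^2(S+o(1))$. The product of the $P$ multipliers is $\mu^2$. Equation (9) and Lemma 1(iii) now give (ii) for all small $\eta$.

Finally, the simple dominant eigenvalue and the finitely many strict inequalities persist under small changes of $A$. □

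Theorems 1 and 2 together identify the worst case of the comparison.

**Corollary 1.** *Fix $\theta\in(0,1]$, and let both methods use the same $\omega\in(0,2)$. Then*
$$\inf_A\ \frac{1-\rho_{\rm GRCD}(A)}{1-\rho_{\rm RCD}(A)}=1-\frac\omega2,$$
*where the infimum is over all matrices, of all sizes, with full column rank and unit columns.*

*Proof.* By Theorem 1, the numerator is at least $\omega(2-\omega)\lambda/n$ and the denominator is at most $2\omega\lambda/n$. For the matrices of Theorem 2, the upper bound on $\rho_{\rm RCD}$ shows that the ratio is at most $(1+\varepsilon)(1+c\lambda)(1-\omega/2)$. Let $\lambda$ and $\varepsilon$ tend to zero. □

*Remark 1.* For the original parameters, the bound of Bai and Wu is therefore sharp to leading order. On the matrices of Theorem 2 and from $z_0\in\mathscr C$, GRCD needs almost twice as many steps per digit as RCD needs from any initial guess. No fixed choice of $\theta>0$ and $\omega$ gives a worst-case rate equal to that of unrelaxed RCD, because $\omega(2-\omega)\le1<2$. As $\omega\to2$, the slow-down $2/(2-\omega)$ is unbounded.

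*Remark 2.* Since $\mathscr V_k$ is a singleton, Theorem 2 holds for every rule that selects from $\mathscr V_k$, with any probabilities. For $\omega=1$ it also holds for the block method that minimizes over all columns in $\mathscr V_k$. Furthermore, $Az_k$ obeys the error recursion of the Kaczmarz method for a system with the square matrix $A^T$. The same slow-down thus occurs for the greedy randomized Kaczmarz method [4, 5] and the maximal-distance rule [10], relative to the randomized Kaczmarz method.

## 4 | ITERATION COUNTS FOR RANDOM SOLUTIONS

Theorem 2 concerns particular initial errors, and for $\omega=1$ the loss is at most a factor of two. We now show that, at a fixed tolerance, the loss can be arbitrarily large for typical solutions.

We adopt the experimental protocol of Bai and Wu [3]. The parameters are $\theta=1/2$ and $\omega=1$. The solution $x_\star$ has independent standard normal entries, $b=Ax_\star$ and $x_0=0$. Adding a vector from the null space of $A^T$ to $b$ changes nothing. The iteration count IT is the first $k$ at which the relative solution error
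$$\mathrm{RSE}_k=\frac{\|x_k-x_\star\|_2^2}{\|x_\star\|_2^2}$$
is below the tolerance $\varepsilon$.

Under this protocol, a few small singular values do not affect RCD, however small they are.

**Theorem 3.** *Let $A$ have full column rank and unit columns, let $0\le d<n$, and put $t=\lambda_{d+1}$. Under the above protocol, the RCD iterates satisfy*
$$\mathbb E\|x_k-x_\star\|_2^2\le2d+2n\Big(1-\frac{2t}{(1+t)n}\Big)^k,\qquad k=0,1,2,\dots .$$

*Proof.* The matrices $C_k=\mathbb E[z_kz_k^T]$ satisfy $C_0=I$ and
$$C_{k+1}=\mathscr L(C_k):=C_k-\frac1n(HC_k+C_kH)+\Delta_k,\qquad\Delta_k=\frac1n\operatorname{diag}(HC_kH),$$
where $\operatorname{diag}$ denotes the diagonal part.

By Theorem 1(ii), the powers of $\mathscr L$ tend to zero geometrically on symmetric matrices. Hence $\sum_kC_k$ is the unique symmetric solution of $X-\mathscr L(X)=I$. Because $\operatorname{diag}(H)=I$, substitution shows that this solution is $nH^{-1}$. Consequently,
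$$\sum_{k\ge0}\Delta_k=I .$$

Let $\Pi$ be the orthogonal projection onto the span of $d$ orthonormal eigenvectors associated with $\lambda_1,\dots,\lambda_d$. Since $\operatorname{tr}(\Pi HC_k)\ge0$, we have $\operatorname{tr}(\Pi C_{k+1})\le\operatorname{tr}(\Pi C_k)+\operatorname{tr}(\Pi\Delta_k)$. Summation gives
$$\mathbb E\|\Pi z_k\|_2^2\le2d\qquad\text{for all }k .$$
Moreover,
$$W_k=\|z_k\|_2^2+\|z_k\|_H^2\le\|\Pi z_k\|_2^2+(1+1/t)\|z_k\|_H^2 .$$
Equation (3) therefore yields
$$\mathbb EW_{k+1}-2d\le\Big(1-\frac{2t}{(1+t)n}\Big)(\mathbb EW_k-2d).$$
The factor is nonnegative because $n\ge2$, and $\mathbb EW_0=2n$. □

The GRCD method has no such property. Let $d=\lfloor\sqrt n\rfloor$ and $\mathscr S=\{1,\dots,d\}$, and let $f_0,f_1,\dots,f_n$ be an orthonormal basis of $\mathbb R^{n+1}$. For $0\le\eta<3/4$, define $G_\eta\in\mathbb R^{(n+1)\times n}$ by its unit columns
$$(G_\eta)_{(j)}=\begin{cases}\sqrt{1-\eta}\,f_0+\sqrt\eta\,f_j,&j\in\mathscr S,\\[2pt]\frac12f_0+\frac{\sqrt3}2f_j,&j\notin\mathscr S.\end{cases}$$
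So a vanishing fraction of the columns form a nearly collinear cluster, which points along the direction shared by all columns.

**Theorem 4.** *Let $0<\varepsilon<10^{-2}$. For every sufficiently large $n$, there is $\eta_0>0$ such that, for $0<\eta<\eta_0$, the matrix $A=G_\eta$ has full column rank and $\lambda=\eta$. Under the above protocol, with probability at least $1-10\sqrt\varepsilon$,*
$$\mathrm{IT}_{\rm RCD}\le\Big\lceil3n\ln\frac1\varepsilon\Big\rceil\qquad\text{and}\qquad\mathrm{IT}_{\rm GRCD}>\frac1{72\lambda}.$$

*Proof.* In this proof, $o(1)$ refers to $n\to\infty$. The Gram matrix is
$$H_\eta=ww^T+\operatorname{diag}\big(\eta,\dots,\eta,\tfrac34,\dots,\tfrac34\big),$$
where $w^{(j)}=\sqrt{1-\eta}$ on $\mathscr S$ and $w^{(j)}=1/2$ elsewhere.

Let $\mathscr N$ be the space of vectors supported on $\mathscr S$ whose entries sum to zero, and let $\Pi$ be the orthogonal projection onto it. The matrix $H_\eta$ acts on $\mathscr N$ as multiplication by $\eta$. Comparison with the diagonal summand gives $\lambda=\eta$ and $\lambda_{d+1}\ge3/4$.

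The kernel of $H_0$ is exactly $\mathscr N$. Hence there is $\sigma\in(0,1)$, depending only on $n$, such that $H_\eta\succeq\sigma I$ on $\mathscr N^\perp$ for all small $\eta\ge0$.

**Step 1: The RCD method.** For $k=\lceil3n\ln(1/\varepsilon)\rceil$, Theorem 3 gives $\mathbb E\|z_k\|_2^2\le2d+2n\varepsilon^2$. Also, $\|x_\star\|_2^2\ge n/2$ with probability $1-o(1)$. By Markov's inequality, $\mathrm{IT}_{\rm RCD}>k$ has probability at most $4\varepsilon+o(1)$, uniformly in $\eta$.

**Step 2: The GRCD method for $\eta=0$.** The iteration is still defined in this case, with $z_0=x_\star$ and $s_k=H_0z_k$. Put $a=\sqrt{\varepsilon n}$ and $\xi=w^Tx_\star$. The variable $\xi$ is centered normal with variance at least $n/4$. Therefore the event
$$\mathscr G=\big\{|\xi|\ge5a,\ \ \|x_\star\|_\infty\le n^{1/4},\ \ \|x_\star\|_2^2\le2n\big\}$$
has probability at least $1-8\sqrt\varepsilon-o(1)$. Fix $x_\star\in\mathscr G$.

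We have $s_0^{(j)}=\xi$ on $\mathscr S$. Off $\mathscr S$ we have $|s_0^{(j)}|\le0.6|\xi|$ for large $n$. The threshold lies between $\xi^2/2$ and $\xi^2$, so $\mathscr V_0=\mathscr S$. The first step thus adds $\xi$ to a single coordinate $i\in\mathscr S$, and it leaves $\|z_1\|_H^2\le2n$.

Put $Y_k=(\Pi z_k)^{(i)}$. For large $n$,
$$|Y_1|\ge(1-1/d)|\xi|-2n^{1/4}\ge4a .$$
At every later step, $s_k$ is constant on $\mathscr S$. Hence all indices in $\mathscr S$ have the same probability of being selected. The increment $Y_{k+1}-Y_k$ vanishes if $j_k\notin\mathscr S$, and otherwise equals $-s_k^{(j_k)}(\mathbf 1_{\{j_k=i\}}-1/d)$.

It follows that $(Y_k)_{k\ge1}$ is a martingale. The conditional variance of each increment is at most $1/d$ times the conditional mean of $|s_k^{(j_k)}|^2$. By Equation (2), $\sum_{k\ge1}|s_k^{(j_k)}|^2\le2n$. Doob's inequality gives
$$\Pr\Big(\sup_{k\ge1}|Y_k-Y_1|\ge a\Big)\le\frac{2n}{da^2}=o(1).$$
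So, with probability at least $1-8\sqrt\varepsilon-o(1)$, the event $\mathscr G$ occurs and $\|\Pi z_k\|_2\ge3a$ for all $k\ge1$.

**Step 3: Passing to small $\eta>0$.** Fix a large $n$, and write $E_k=\|z_k\|_H^2$ and $\varrho=1-\sigma/(2n)$. If $E_k\ge2\eta\|\Pi z_k\|_2^2$, then at least half of $E_k$ comes from $\mathscr N^\perp$, so that $\|s_k\|_2^2\ge\sigma E_k/2$. Thus
$$E_k\ge2\eta\|\Pi z_k\|_2^2\quad\Longrightarrow\quad E_{k+1}\le\varrho E_k.\tag{10}$$
For $\eta=0$ this applies at every step. We can therefore choose $K$, depending only on $n$ and $\varepsilon$, such that the event
$$\mathscr E=\mathscr G\cap\Big\{\|\Pi z_k\|_2>\tfrac52a\ \text{ for }1\le k\le K\Big\}\cap\Big\{\sqrt{E_K}<\tfrac a2(1-\sqrt\varrho)\Big\}$$
has probability at least $1-8\sqrt\varepsilon-o(1)$ when $\eta=0$. We keep $\mathscr G$ as defined in Step 2 for all $\eta$.

We claim that $\liminf_{\eta\to0}\Pr_\eta(\mathscr E)\ge\Pr_0(\mathscr E)$. The selection probabilities are continuous at every $s\neq0$ that has no entry exactly on the threshold. By Fatou's lemma, it suffices to show that, for $\eta=0$ and any fixed index sequence, $s_k$ is such a vector for almost every $x_\star$.

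Along a fixed sequence, $s_k$ is a linear function of $x_\star$. No two columns of $G_0$ are orthogonal. Hence the projection along one column is injective on the orthogonal complement of any other. The image of $x_\star\mapsto s_k$ therefore has dimension at least $\operatorname{rank}(G_0)-1\ge2$.

An entry on the threshold makes one of the quadratic forms
$$2|s^{(j)}|^2-|s^{(l)}|^2-\|s\|_2^2/n$$
vanish. Each form is negative definite on the hyperplane $s^{(j)}=0$. It cannot vanish identically on a subspace of dimension two or more, so it vanishes only for $x_\star$ in a null set. This proves the claim. In particular, $\Pr_\eta(\mathscr E)\ge1-9\sqrt\varepsilon$ for large $n$ and all sufficiently small $\eta$.

**Step 4: The remaining steps.** Suppose that $\mathscr E$ occurs, and put $Z=\|\Pi z_K\|_2>5a/2$. Let $k_1\ge K$ be the first index with $E_{k_1}<2\eta\|\Pi z_{k_1}\|_2^2$, possibly $k_1=\infty$.

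Step $k$ has length at most $\sqrt{E_k}$. By Equation (10), the steps from $K$ to $k_1$ have total length at most
$$\frac{\sqrt{E_K}}{1-\sqrt\varrho}<\frac a2<\frac Z5 .$$
If $k_1$ is finite, then $\|\Pi z_{k_1}\|_2\le6Z/5$. By Equation (2) and the Cauchy–Schwarz inequality, the next $\ell\le1/(72\eta)$ steps have total length at most
$$\sqrt{\ell E_{k_1}}\le\sqrt{2\eta\ell}\cdot\frac{6Z}5\le\frac Z5 .$$
Consequently, $\|z_k\|_2\ge\|\Pi z_k\|_2>3a/2$ for all $1\le k\le1/(72\eta)$. Since $\|x_\star\|_2^2\le2n$, this gives $\mathrm{RSE}_k>9\varepsilon/8$ for these $k$. Combining this with Step 1 completes the proof. □

*Remark 3.* For the tolerance $\varepsilon=10^{-6}$ used by Bai and Wu, the probability in Theorem 4 is at least $0.99$. By Theorem 1(i), GRCD always stops within about $(n/\lambda)\ln(n/(\lambda\varepsilon))$ steps. For fixed $n$, the order $1/\lambda$ of the lower bound is therefore optimal up to a logarithm.

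*Remark 4.* Bai and Wu observe in their Remark 3 that, on underdetermined problems, both methods create error components in the null space of $A$ which they do not remove. The proofs above show that in a near-null space these components can have very different sizes. Under RCD, their expected squared norm is at most twice the dimension of that space. Under GRCD on $G_\eta$, the first step already makes it of order $n$. The random choice among the nearly collinear columns then fails to repair it.

## 5 | CONCLUDING REMARKS

We have determined, to leading order, the worst-case rate of the GRCD method for every positive threshold parameter and every relaxation parameter in $(0,2)$. It is $1-\omega/2$ times the rate of the RCD method, which reverses the order suggested by the usual upper bounds. For Gaussian solutions and a fixed tolerance, the ratio of the iteration counts of the original GRCD method and of RCD is unbounded.

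Our matrices are large and ill-conditioned, and we have not tried to minimize their size. The results agree with the theorems of Bai and Wu and do not dispute the speed-ups in their experiments. They show that those speed-ups depend on properties of the test matrices beyond the scaled condition number.

We leave open whether some probability criterion that uses only the magnitudes of the current residual entries beats RCD by a fixed factor on every matrix. By Theorem 2, such a criterion must sometimes select a column outside $\mathscr V_k$, for every fixed $\theta>0$.

## REFERENCES

1. Strohmer T, Vershynin R. A randomized Kaczmarz algorithm with exponential convergence. J Fourier Anal Appl. 2009;15:262–278.
2. Leventhal D, Lewis AS. Randomized methods for linear constraints: Convergence rates and conditioning. Math Oper Res. 2010;35(3):641–654.
3. Bai Z-Z, Wu W-T. On greedy randomized coordinate descent methods for solving large linear least-squares problems. Numer Linear Algebra Appl. 2019;26:e2237.
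4. Bai Z-Z, Wu W-T. On greedy randomized Kaczmarz method for solving large sparse linear systems. SIAM J Sci Comput. 2018;40(1):A592–A606.
5. Bai Z-Z, Wu W-T. On relaxed greedy randomized Kaczmarz methods for solving large sparse linear systems. Appl Math Lett. 2018;83:21–26.
6. Zhang J, Guo J. On relaxed greedy randomized coordinate descent methods for solving large linear least-squares problems. Appl Numer Math. 2020;157:372–384.
7. Su Y, Han D, Zeng Y, Xie J. On the convergence analysis of the greedy randomized Kaczmarz method. arXiv:2307.01988.
8. Griebel M, Oswald P. Greedy and randomized versions of the multiplicative Schwarz method. Linear Algebra Appl. 2012;437:1596–1610.
9. Nutini J, Schmidt M, Laradji IH, Friedlander M, Koepke H. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. Proceedings of ICML; 2015. arXiv:1506.00552.
10. Nutini J, Sepehry B, Laradji I, Schmidt M, Koepke H, Virani A. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838.
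11. Nesterov Y. Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM J Optim. 2012;22(2):341–362.
12. Lu Z, Xiao L. On the complexity analysis of randomized block-coordinate descent methods. Math Program. 2015;152:615–642.
13. Stich SU, Raj A, Jaggi M. Approximate steepest coordinate descent. Proceedings of ICML; 2017. arXiv:1706.08427.
14. Sun R, Ye Y. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math Program. 2021;185:487–520.
15. Livshitz ED, Temlyakov VN. Two lower estimates in greedy approximation. Constr Approx. 2003;19:509–523.
16. Klusowski JM, Siegel JW. Sharp convergence rates for matching pursuit. arXiv:2307.07679.
17. Gower RM, Richtárik P. Randomized iterative methods for linear systems. SIAM J Matrix Anal Appl. 2015;36(4):1660–1690.
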